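\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}

\title{Tail Asymptotics of Products of Rounded Weibull-Type Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} A product of independent Weibull-type risks is again of Weibull-type. We ask whether this remains true when each factor is rounded down to an integer, and give a necessary and sufficient condition for any number of factors. For two factors with a common shape $q$, the condition always holds if $q<1$, never holds if $q\ge 4/3$, and in between is decided by the rational approximations to the ratio of the scales. For two factors whose shapes are unequal with ratio below $2$, or equal with almost any scales, we also find the limit law of the tail at a randomly chosen high level. It has a phase transition when the product has shape $2/3$. As an application, the saddle-point formula for the tail of a product of independent Poisson variables is asymptotically exact if and only if at least three of the means are distinct.

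\section{Introduction}

Products of risks arise whenever a loss is scaled by random factors. Let $X_1,\dots,X_m$, $m\ge2$, be independent positive risks of Weibull-type, that is,
\begin{equation}\label{weib}
\pk{X_i>x}\sim g_i(x)\exp(-L_ix^{p_i}),\qquad x\to\infty,
\end{equation}
with $g_i$ regularly varying, $L_i>0$ and shape $p_i>0$. Then their product is also of Weibull-type:
\begin{equation}\label{cont}
\pk{X_1\cdots X_m>x}\sim I\lambda^{\frac{m-1}2}\prod_{i=1}^m g_i(z_i)\,\exp(-Bx^p),
\end{equation}
where
\[
\frac1p=\sum_i\frac1{p_i},\quad B=\frac1p\prod_i(p_iL_i)^{p/p_i},\quad \lambda=pBx^p,\quad
z_i=\Bigl(\frac{\lambda}{p_iL_i}\Bigr)^{1/p_i},\quad I=\Bigl(\frac{(2\pi)^{m-1}p}{p_1\cdots p_m}\Bigr)^{1/2}.
\]
Arendarczyk and D\c{e}bicki (2011) proved this for power functions $g_i$, and Bose et al.\ (2012) for exponential risks. Hashorva and Weng (2014) covered ultimately monotone $g_i$ and a class of dependent pairs. D\c{e}bicki et al.\ (2013) removed the monotonicity.

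Many risks are counts, or are recorded in whole units. The rounded risks $N_i=\lfloor X_i\rfloor$ satisfy \eqref{weib} along the integers,
\begin{equation}\label{round}
\pk{N_i\ge n}\sim g_i(n)\exp(-L_in^{p_i}),\qquad n\in\mathbb N,\ n\to\infty.
\end{equation}
Examples are the geometric, negative binomial and discrete Weibull laws. If $p_i\ge1$, the jumps of the tail prevent $N_i$ from being of Weibull-type, and even from lying in a max-domain of attraction (Anderson (1970)). Multiplication may smooth these jumps out. So when is $Z=N_1\cdots N_m$ of Weibull-type?

The main goal of this paper is to answer this question. The event $\{Z>x\}$ is realised by the integer points of a thin cap that lies along the hypersurface $n_1\cdots n_m=x$ near $(z_1,\dots,z_m)$. We show that $Z$ is of Weibull-type exactly when the width of this cap, measured by any nonzero integer linear form, tends to infinity uniformly. For two factors, and for any number of factors with a common shape, we turn this into explicit conditions on $p_i$ and $L_i$. For two factors the cap has area of order $x^{1-3p/2}$, which is the source of the transition at $p=2/3$ in Theorem \ref{random}.

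The closest work on discrete factors that we know of is Chvoinikov et al.\ (2026). For independent Poisson variables with means $\mu_i$ they show by a saddle-point analysis that
\begin{equation}\label{cps}
\log\pk{Z\ge n}=-n^{1/m}\log n+n^{1/m}\Bigl(m+\sum_i\log\mu_i\Bigr)+O(n^{1/m}/\log n).
\end{equation}
Our method gives an asymptotic equivalent of the probability itself whenever the means are not all equal. For equal means it does so away from an explicit sequence of levels.

We use two known ideas: asymptotic normality of exponential tilts, as in Balkema et al.\ (1993), and random affine lattices as limits in counting problems, as in Elkies and McMullen (2004). The convex hull of the integer points above a hyperbola is studied by Alc\'antara et al.\ (2025) and Balog and B\'ar\'any (2026).

Section 2 states the main results, Section 3 gives two applications, and Section 4 contains the proofs.

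\section{Main Results}

Let $N_1,\dots,N_m$, $m\geq 2$, be independent with values in $\{0,1,2,\dots\}$, and let $Z=N_1\cdots N_m$. We assume throughout that either all $N_i$ satisfy \eqref{round}, or all satisfy
\begin{equation}\label{loc}
\pk{N_i=n}\sim r_i(n)e^{-\psi_i(n)}.
\end{equation}
In \eqref{loc}, $r_i$ is regularly varying, $\psi_i$ is twice continuously differentiable, and $\ell_i(y)=y\psi_i'(y)$ is ultimately positive with $y\ell_i'(y)/\ell_i(y)\to p_i\in(0,\infty)$. This second assumption covers Poisson laws. Under \eqref{round} we put
\begin{equation}\label{rpsi}
\psi_i(y)=L_iy^{p_i},\qquad r_i(y)=g_i(y)\bigl(1-e^{-\psi_i'(y)}\bigr).
\end{equation}
For large $x$, define $\lambda$ and $z=(z_1,\dots,z_m)$ by $\ell_1(z_1)=\dots=\ell_m(z_m)=\lambda$ and $z_1\cdots z_m=x$. This agrees with the notation of Section 1, from which we keep $p$ and $I$. The saddle-point approximation to $\pk{Z>x}$ is
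\begin{equation}\label{M}
M(x)=I\,x\lambda^{-\frac{m+1}2}\prod_{i=1}^m r_i(z_i)e^{-\psi_i(z_i)}.
\end{equation}
Under \eqref{round}, $M(x)$ is the right side of \eqref{cont} times $\prod_i(1-e^{-h_i})/h_i$, where $h_i=\lambda/z_i$. For $k\in\ZZ^m$ set
\begin{equation}\label{W}
|k|_\lambda=\frac{|k_mz_m|}{\lambda}+\sum_{i<m}\frac{|k_iz_i-k_mz_m|}{\sqrt\lambda},\qquad
W(\lambda)=\min_{k\in\ZZ^m\setminus\{0\}}|k|_\lambda .
\end{equation}

\begin{theo}\label{main}
The following are equivalent:
\begin{itemize}
\item[(a)] $\pk{Z>x}\sim M(x)$;
\item[(b)] $\pk{Z>x}/M(x)$ is regularly varying;
\item[(c)] $W(\lambda)\to\infty$ as $\lambda\to\infty$.
\end{itemize}
Under \eqref{round}, they hold if and only if $Z$ is of Weibull-type.
\end{theo}

Write $\|y\|$ for the distance from $y$ to the nearest integer.

\begin{cor}\label{class}
Assume \eqref{round}.
\begin{itemize}
\item[(i)] If $\max_i p_i\ge2$, then $Z$ is not of Weibull-type.
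\item[(ii)] If $\max_i p_i<2$ and $\min_i p_i<1$, then $Z$ is of Weibull-type.
\item[(iii)] Let $p_1=\dots=p_m=q\in[1,2)$ and $\theta_i=(L_i/L_m)^{1/q}$. If $q=1$, then $Z$ is of Weibull-type if and only if some $\theta_i$ is irrational. If $q>1$, then $Z$ is of Weibull-type if and only if
\begin{equation}\label{dio}
j^{\nu}\max_{i<m}\|j\theta_i\|\to\infty\quad\text{as } j\to\infty \text{ in }\mathbb N,\qquad\text{where }\nu=\frac{2-q}{2(q-1)}.
\end{equation}
\item[(iv)] If $m=2$ and $p_1\ne p_2$ both lie in $[1,2)$, then $Z$ is not of Weibull-type.
\end{itemize}
\end{cor}

For $m=2$ these cases are exhaustive. When a single integer direction is responsible for the failure of (c), the correction to $M$ is explicit. Let $G=(G_1,\dots,G_m)$ be a vector of independent $N(0,1/p_i)$ variables conditioned to have sum zero.

\begin{theo}\label{one}
Let $k=k(x)\in\ZZ^m$ and $\eta=k_mz_m/\lambda$. If $\liminf\eta>0$ and $\min_{l\in\ZZ^m\setminus\ZZ k}|l|_\lambda\to\infty$ as $x\to\infty$, then $\pk{Z>x}\sim\Theta_k(x)M(x)$, where
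\begin{equation}\label{theta}
\Theta_k(x)=\frac1\eta\,\E\sum_{j\in\ZZ,\ j>Y}e^{-(j-Y)/\eta},\qquad
Y=\sum_i k_iz_i\Bigl(1+\frac{G_i}{\sqrt\lambda}\Bigr)+\frac\eta2\sum_iG_i^2 .
\end{equation}
\end{theo}

A sparse set of levels $x$ is enough to spoil (a), so we next describe the tail at a typical level. Let $\cL$ be a Haar random affine lattice in $\R^2$. That is, choose a lattice of covolume one from the invariant probability measure on $SL_2(\R)/SL_2(\ZZ)$, and translate it by a uniform point of a fundamental cell. Put
\[
\cL^+=\{(u,v)\in\cL:v>u^2\},\qquad \sigma=\frac{p_1+p_2}2,\qquad Q(u,v)=v-u^2+\sigma u^2 .
\]

\begin{theo}\label{random}
Assume \eqref{round} with $m=2$, and choose the level $x$ at random in one of the following settings:
\begin{itemize}
\item[(I)] $p_2<p_1<2p_2$, and $\log x$ is uniform on $[T,T+1]$;
\item[(II)] $p_1=p_2$, $(L_1/L_2)^{1/p_1}$ lies outside a fixed Lebesgue null set, and $\log x$ is uniform on $[T,2T]$.
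\end{itemize}
Let $\overline H$ be the tail function of $Z$. As $T\to\infty$, the following limits hold in distribution:
\begin{align}
\overline H(x)/M(x)&\to1 &&\text{if }p<2/3,\label{sub}\\
\overline H(x)/M(x)&\to\sqrt{\sigma/\pi}\,(pB)^{3/2}\sum_{y\in\cL^+}e^{-pB\,Q(y)}&&\text{if }p=2/3,\label{crit}\\
x^{2/3-p}\bigl(-\log\overline H(x)-Bx^p\bigr)&\to pB\min_{y\in\cL^+}Q(y)&&\text{if }p>2/3.\label{super}
\end{align}
The limit in \eqref{crit} has mean one and is not constant. The limit in \eqref{super} is positive and has no atoms.
\end{theo}

\noindent{\bf Remarks:} a) By Dirichlet's approximation theorem, \eqref{dio} fails whenever $\nu\le1/(m-1)$, that is, $q\ge2m/(m+1)$. For $1<q<2m/(m+1)$ it holds for almost all $(L_1,\dots,L_m)$, by the Borel--Cantelli lemma. For $m=2$ and $1<q<4/3$ it holds for every algebraic irrational $\theta_1$, by Roth's theorem, and fails for rational and Liouville numbers. A product of identically distributed rounded risks is of Weibull-type only when $q<1$.

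b) Setting (I) contains every pair in Corollary \ref{class}(iv), after relabelling. Theorem \ref{random} does not cover $p_1\ge2p_2$. For $m\ge3$ and unequal shapes in $[1,2)$, we do not simplify criterion (c) further.

c) Suppose that the $N_i$ satisfy \eqref{round} but are dependent, with joint probabilities $c(n)\prod_i\pk{N_i=n_i}$, where $c$ is bounded and $c(n)\to D>0$ as $\min_in_i\to\infty$. Then the tail of $Z$ is $D+o(1)$ times the tail under independence, because $\{Z>x,\ \min_iN_i\le K\}$ is negligible for fixed $K$ by \eqref{log} below. So Corollary \ref{class} also holds for the rounded Farlie--Gumbel--Morgenstern pairs of Hashorva and Weng (2014), provided the copula density is positive at $(1,1)$.

\medskip
\noindent{\bf Example 1.} Let $\pk{N_1\ge n}=2^{-n}$ and $\pk{N_2\ge n}=3^{-n}$. Neither factor is of Weibull-type, but $\log2/\log3$ is irrational, and so
\[
\pk{N_1N_2>x}\sim\frac{\sqrt\pi\,x^{1/4}}{3(\log2\,\log3)^{3/4}}\exp\bigl(-2\sqrt{x\log2\,\log3}\bigr).
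\]
If $3^{-n}$ is replaced by $4^{-n}$, the product is not of Weibull-type.

\section{Applications}

Our first application concerns geometric and negative binomial factors. It gives a discrete counterpart of the formula of Bose et al.\ (2012), and decides whether maxima of independent copies of $Z$ have a Gumbel limit.

\begin{theo}\label{geo}
Assume \eqref{round} with all $p_i=1$, so that $\lambda=(L_1\cdots L_mx)^{1/m}$. If some ratio $L_i/L_j$ is irrational, then $\pk{Z>x}\sim M(x)$. Otherwise write $L_i=k_iL$ with positive integers $k_i$ whose greatest common divisor is one. Then
\begin{equation}\label{per}
\pk{Z>x}\sim\vartheta(m\lambda)M(x),\qquad
\vartheta(y)=\frac{L}{\Gamma(\frac{m+1}2)}\sum_{j\in\ZZ,\ jL>y}(jL-y)^{\frac{m-1}2}e^{-(jL-y)}.
\end{equation}
The product $Z$ is in the Gumbel max-domain of attraction in the first case and not in the second.
\end{theo}

Our second application sharpens \eqref{cps}. Let $N_i$ be Poisson with mean $\mu_i>0$. By Stirling's formula, \eqref{loc} holds with $r_i(y)=e^{-\mu_i}(2\pi y)^{-1/2}$, $\psi_i(y)=y\log(y/\mu_i)-y$ and $p_i=1$. Thus $z_i\log(z_i/\mu_i)=\lambda$, $z_1\cdots z_m=x$, and
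\[
M(x)=\Bigl(\frac{x}{2\pi m\lambda^{m+1}}\Bigr)^{1/2}\exp\Bigl(-m\lambda+\sum_i(z_i-\mu_i)\Bigr).
\]

\begin{theo}\label{poi}
For independent Poisson factors, $\pk{Z>x}\sim M(x)$ if and only if $\mu_1,\dots,\mu_m$ take at least three distinct values. In the other cases the following hold.
\begin{itemize}
\item[(i)] Suppose there are exactly two values, labelled so that $\mu_1<\mu_2$. Let $b/a$ be a reduced fraction nearest to $\rho=z_2/(z_2-z_1)$ among those with $1\le a\le\log\lambda$. Put $k_i=b$ if $\mu_i=\mu_1$, and $k_i=b-a$ otherwise. Then $\pk{Z>x}\sim\Theta_k(x)M(x)$.
\item[(ii)] Suppose all $\mu_i=\mu$, and let $j=\lfloor mx^{1/m}\rfloor+1$. Then
\[
\pk{Z>x}=e^{-m\mu}\frac{(m\mu)^j}{j!}\Bigl(\pk{\chi^2_{m-1}\le2(j-mx^{1/m})}+o(1)\Bigr).
\]
\end{itemize}
\end{theo}

Part (ii) gives an asymptotic equivalent as long as $j-mx^{1/m}$ stays away from zero.

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. For the uniform convergence theorem and Potter's bounds see Bingham et al.\ (1987).

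We first reduce \eqref{round} to \eqref{loc}. Under \eqref{round} we have $\log\pk{N_i>y}\sim-L_iy^{p_i}$. By Theorem 2.1(a) of D\c{e}bicki et al.\ (2013), applied repeatedly to the factors conditioned to be positive, this implies
\begin{equation}\label{log}
\log\pk{Z>x}\sim-Bx^p .
\end{equation}
The same holds for any proper subproduct, with another constant and an exponent larger than $p$.

If $p_i\ge1$, taking differences in \eqref{round} gives \eqref{loc} with \eqref{rpsi}. If $p_i<1$, let $N_i'$ be independent of the other factors, with $\pk{N_i'=n}=r_i(n)e^{-\psi_i(n)}$ for large $n$. This is equivalent to $g_i(n)(e^{-\psi_i(n)}-e^{-\psi_i(n+1)})$. Summing, with uniform convergence and Potter's bounds for $g_i$, gives $\pk{N_i'\ge n}\sim\pk{N_i\ge n}$. Let $Z'$ be the product of the other factors. On $\{0<Z'\le x/K\}$ with $K$ large, the conditional probabilities of $N_iZ'>x$ and $N_i'Z'>x$ have ratio close to one. Moreover $\pk{Z'>x/K}=o(\pk{Z>x})$ by \eqref{log}. So replacing $N_i$ by $N_i'$ changes the tail of $Z$ by a factor $1+o(1)$. From now on we may assume \eqref{loc}.

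\begin{lem}\label{tilt}
Let $f\ge0$ be a bounded function on $\mathbb N$ or on $(0,\infty)$ with $f\sim re^{-\psi}$, where $r,\psi$ are as in \eqref{loc} with index $q$ in place of $p_i$. Let $z\psi'(z)=\lambda\to\infty$, and put
\[
w(y)=\frac{f(y)(y/z)^\lambda}{r(z)e^{-\psi(z)}},\qquad s=\log(y/z).
\]
\begin{itemize}
\item[(i)] If $s\to0$, then $w(y)=\exp(-(q+o(1))\lambda s^2/2+o(1))$.
\item[(ii)] For all $y$, $w(y)\le C\exp(-c\lambda\min(s^2,|s|))$.
\item[(iii)] Along any sequence with $z=O(\sqrt\lambda)$, we have $\sum_{n\ge1}w(n)\le C\max_n w(n)$.
\end{itemize}
\end{lem}

\noindent\textsc{Proof.} Fix a large integer $y_0$ and let $\phi(s)=\psi(ze^s)-\psi(z)-\lambda s$. This function is convex where $ze^s\ge y_0$. It satisfies $\phi(0)=\phi'(0)=0$, and $\phi''(s)\sim q\lambda e^{qs}$ uniformly on $[-2,2]$. For $y\ge y_0$, the ratio of $w(y)$ to $e^{-\phi(s)}r(y)/r(z)$ is bounded above and below, and tends to one as $y\to\infty$. This gives (i).

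Convexity gives $\phi(s)\ge c\lambda\min(s^2,|s|)$, and Potter's bounds give $r(y)/r(z)\le Ce^{C|s|}$. So (ii) holds for $y\ge y_0$. For $y<y_0$ use $w(y)\le Cw(y_0)(y/y_0)^\lambda$.

The same argument applies starting from $n_0=\lceil z\rceil$ for $n\ge n_0$, and from $n_0=\lfloor z\rfloor$ for $n\le n_0$, since $\phi$ increases away from zero. It gives $w(n)\le Cw(n_0)\exp(-c\lambda\min(d^2,|d|))$ with $d=\log(n/n_0)$. These exponentials sum to $O(1+z/\sqrt\lambda)$, which proves (iii). \hfill$\Box$

\medskip
Let $w_i$ be the function $w$ for $f(n)=\pk{N_i=n}$. For $n\in\ZZ^m$ put
\[
u_i=\sqrt\lambda\,(n_i/z_i-1),\qquad v=\sqrt\lambda\sum_{i=1}^mu_i,\qquad |u|^2=\sum_{i=1}^mu_i^2 .
\]
The points $y=(u_1,\dots,u_{m-1},v)$ form an affine lattice $\Lambda_\lambda\subset\R^m$ of covolume $\Delta=\lambda^{(m+1)/2}/x$. Let $\kappa_\lambda$ be the measure with mass $\Delta$ at each of them. For $k\in\ZZ^m$,
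\begin{equation}\label{dual}
k\cdot n=k\cdot z+k^*\cdot y,\qquad
k^*=\Bigl(\Bigl(\frac{k_iz_i-k_mz_m}{\sqrt\lambda}\Bigr)_{i<m},\ \frac{k_mz_m}\lambda\Bigr).
\end{equation}
So the vectors $k^*$ form the dual lattice, and $|k|_\lambda$ is the $\ell^1$ norm of $k^*$. The transference theorem states that the covering radius of a lattice, times the length of a shortest nonzero dual vector, is bounded in terms of the dimension (see Banaszczyk (1993)). Hence
\begin{equation}\label{cover}
\text{the covering radius of }\Lambda_\lambda\text{ is at most }C/W(\lambda).
\end{equation}
Finally define, with $u_m=-\sum_{i<m}u_i$,
\[
F(u_1,\dots,u_{m-1},v)=\mathbf 1\{v>|u|^2/2\}\exp\Bigl(-v+\frac{|u|^2}2-\frac12\sum_{i=1}^mp_iu_i^2\Bigr).
\]
Integrating first in $v$ leaves a Gaussian integral with determinant $p_1\cdots p_m/p$, so $\int F=I$.

\begin{lem}\label{riem}
Suppose that, along a sequence $\lambda\to\infty$, the covering radii of $\Lambda_\lambda$ are bounded and $\kappa_\lambda\to\kappa$ vaguely, where $\kappa$ gives no mass to the paraboloid $v=|u|^2/2$. Then $\pk{Z>x}/M(x)\to I^{-1}\int F\,d\kappa$. In particular, the ratio tends to one if the covering radii tend to zero.
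\end{lem}

\noindent\textsc{Proof.} For $n\in\mathbb N^m$ let $s_i=\log(n_i/z_i)$ and $S=\lambda\sum_is_i$. By the definitions of $w_i$ and $M$,
\[
\frac{\pk{Z>x}}{M(x)}=\frac\Delta I\sum_{n\in\mathbb N^m}\mathbf 1\{S>0\}e^{-S}\prod_iw_i(n_i).
\]
Let $F_\lambda(y)$ be the summand if $\max_i|s_i|\le1$, and zero at all other points of $\Lambda_\lambda$. Lemma \ref{tilt}(ii) bounds the omitted terms, and gives
\begin{equation}\label{rep}
\frac{\pk{Z>x}}{M(x)}=\frac1I\int F_\lambda\,d\kappa_\lambda+O(e^{-c\lambda}).
\end{equation}
If $\max_i|s_i|\le1$, then $|u_i|\asymp\sqrt\lambda|s_i|$, and $v-S=\lambda\sum_i(e^{s_i}-1-s_i)$ lies in $[0,C|u|^2]$. Therefore
\begin{equation}\label{dom}
F_\lambda(y)\le C\exp\bigl(-c(|u|^2+|v|)\bigr).
\end{equation}
For bounded $y$ we have $u_m=-\sum_{i<m}u_i+o(1)$ and $S=v-|u|^2/2+o(1)$. By Lemma \ref{tilt}(i), $F_\lambda-F\to0$ uniformly on the lattice points of any compact set that misses the paraboloid.

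The Voronoi cells of $\Lambda_\lambda$ have volume $\Delta$ and bounded diameter, so all unit balls have uniformly bounded $\kappa_\lambda$-mass. By \eqref{dom}, the complement of a large ball contributes uniformly little to \eqref{rep}. So does a thin neighbourhood of the paraboloid inside that ball, by the assumption on $\kappa$. This proves the first claim. If the cells shrink to points, then $\kappa$ is Lebesgue measure. \hfill$\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{main}.} Lemma \ref{riem} and \eqref{cover} show that (c) implies (a), and clearly (a) implies (b). Under \eqref{round}, $M(x)e^{Bx^p}$ is regularly varying. In view of \eqref{log}, (b) then says exactly that $Z$ is of Weibull-type. It remains to derive (c) from (b).

Assume (b), and put $\psi(x)=\sum_i\psi_i(z_i)$. Then $x\psi'(x)=\lambda$ and $d\log\lambda/d\log x\to p$. Hence Lemma \ref{tilt} applies to $f(y)=\pk{Z>y}$, with index $p$ and centre $x$. Define
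\[
\varphi_i(t)=\frac{\sum_{n\ge1}w_i(n)(n/z_i)^{\ii t}}{\sum_{n\ge1}w_i(n)} .
\]
By independence, $\prod_i|\varphi_i(t)|=|\E Z^{\lambda+\ii t}|/\E Z^\lambda$, with the convention $0^{\lambda+\ii t}=0$. In the identity $\E Z^\zeta=\zeta\int_0^\infty y^{\zeta-1}f(y)\,dy$, substitute $y=xe^{a/\sqrt\lambda}$. By Lemma \ref{tilt}, $w(xe^{a/\sqrt\lambda})\to e^{-pa^2/2}$ in $L^1(da)$. Consequently, uniformly in $t\in\R$,
\begin{equation}\label{mellin}
\prod_i|\varphi_i(t)|=|1+\ii t/\lambda|\bigl(e^{-t^2/(2p\lambda)}+o(1)\bigr).
\end{equation}

Next consider one factor. Suppose that, along a sequence, $z_i/\sqrt\lambda\to\infty$, $t/\lambda\to\tau\in\R$ and $(t-2\pi k_iz_i)/\sqrt\lambda\to b\in\R$, with integers $k_i$ that may depend on $\lambda$. For bounded $u=\sqrt\lambda(n/z_i-1)$,
\[
t\log(n/z_i)=2\pi k_i(n-z_i)+bu-\tau u^2/2+o(1).
\]
The first term on the right does not depend on $n$ modulo $2\pi$, and the spacing of the points $u$ tends to zero. Riemann sums, dominated by Lemma \ref{tilt}(ii), give
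\begin{equation}\label{gauss}
|\varphi_i(t)|\to\sqrt{\frac{p_i}{2\pi}}\,\Bigl|\int_\R e^{\ii bu-(p_i+\ii\tau)u^2/2}\,du\Bigr|>0 .
\end{equation}

We claim that $z_i/\sqrt\lambda\to\infty$ for every $i$. Otherwise there is a sequence along which this ratio is bounded for $i$ in a nonempty set $J$ and tends to infinity for $i\notin J$. Take $t=b\sqrt\lambda$ and $k_i=0$. Then \eqref{mellin} and \eqref{gauss} give
\[
\prod_{i\in J}|\varphi_i(b\sqrt\lambda)|^2\to\exp\Bigl(-b^2\sum_{i\in J}1/p_i\Bigr),\qquad b\in\R .
\]
The left side is the characteristic function of a sum of independent symmetrised variables. By Lemma \ref{tilt}(iii), this sum equals zero with probability at least $c$. It therefore cannot converge to a nondegenerate normal law, which proves the claim.

If (c) fails, there are $\lambda\to\infty$ and $k=k(\lambda)\ne0$ with $|k|_\lambda$ bounded. Put $t=2\pi k_mz_m$. Then $t/\lambda$ and all $(t-2\pi k_iz_i)/\sqrt\lambda$ are bounded, and we may assume that they converge. By \eqref{gauss}, the left side of \eqref{mellin} has a positive limit. But some $k_i$ is nonzero, so the claim forces $|t|/\sqrt\lambda\to\infty$. The right side of \eqref{mellin} then tends to zero, a contradiction. \hfill$\Box$

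\medskip
\noindent\textsc{Proof of Corollary \ref{class}.} We check (c), using $z_i\asymp\lambda^{1/p_i}$.

(i) If $p_i\ge2$, then $|k|_\lambda$ is bounded for the $i$th unit vector.

(ii) Let $p_j<1$, and suppose that $|k|_\lambda$ is bounded along a sequence. Then $k_jz_j=O(\lambda)$, so eventually $k_j=0$. It follows that $k_iz_i=O(\sqrt\lambda)$ for all $i$, so eventually $k=0$.

(iii) Since $z_m/z_i=\theta_i$,
\[
|k|_\lambda\asymp|k_m|z_m^{1-q}+z_m^{1-q/2}\max_{i<m}|k_i-k_m\theta_i| .
\]
Put $\varepsilon_j=\max_{i<m}\|j\theta_i\|$. Nonzero vectors with $k_m=0$ have $|k|_\lambda\ge cz_m^{1-q/2}$. So (c) fails exactly when there is a sequence $z_m\to\infty$ with integers $j\ge1$ such that
\begin{equation}\label{jj}
j=O(z_m^{q-1}),\qquad\varepsilon_j=O(z_m^{q/2-1}).
\end{equation}
For $q=1$ this means that $\varepsilon_j=0$ for some $j$, that is, all $\theta_i$ are rational. Let $q>1$. If $j^\nu\varepsilon_j$ is bounded along a sequence $j\to\infty$, then $z_m=j^{1/(q-1)}$ gives \eqref{jj}. If instead \eqref{dio} holds, no $\varepsilon_j$ vanishes. Then \eqref{jj} would force both $j\to\infty$ and $j^\nu\varepsilon_j=O(1)$, which is impossible.

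(iv) Let $p_2<p_1$. The ratio $z_2/z_1$ is continuous and tends to infinity. When it equals an integer $j$, we have $|(j,1)|_\lambda=z_2/\lambda=O(1)$. \hfill$\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{one}.} Write $k^*=(\xi,\eta)$ and $\omega=k\cdot z$, so that $Y=\omega+\sum_{i<m}\xi_iG_i+\eta|G|^2/2$. We have $\Theta_k=\E f_\eta(Y)$, where $f_\eta$ has period one and
\[
f_\eta(y)=\frac{e^{y/\eta}}{\eta(e^{1/\eta}-1)},\qquad 0\le y<1 .
\]
Note that $\int_0^1f_\eta=1$. By passing to subsequences it suffices to treat two cases.

First let $|k|_\lambda\to\infty$. Then $W(\lambda)\to\infty$, so $\pk{Z>x}/M(x)\to1$ by Lemma \ref{riem} and \eqref{cover}. If $\eta\to\infty$, then $f_\eta\to1$ uniformly. If $\eta$ has a finite limit, then $|\xi|\to\infty$. In that case $\E e^{2\pi\ii jY}\to0$ for each integer $j\ne0$ by the Riemann--Lebesgue lemma, so $Y$ is asymptotically uniform modulo one. Either way $\Theta_k\to1$.

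Now let $\xi$, $\eta$ and $\omega$ modulo one converge. Then $W(\lambda)\ge c$, so the covering radii are bounded and the dual vectors are uniformly separated. For smooth $f$ of compact support, Poisson summation and \eqref{dual} give
\[
\int f\,d\kappa_\lambda=\sum_{l\in\ZZ^m}\widehat f(l^*)e^{-2\pi\ii\,l\cdot z},\qquad
\widehat f(l^*)=\int f(y)e^{-2\pi\ii\,l^*\cdot y}\,dy .
\]
The terms with $l\notin\ZZ k$ contribute $o(1)$, because $\widehat f$ decays rapidly. Apply one-dimensional Poisson summation to the remaining terms. With $\xi,\eta,\omega$ now denoting the limits, we find $\kappa_\lambda\to\kappa$, where
\[
\int f\,d\kappa=\frac1\eta\sum_{j\in\ZZ}\int_{\R^{m-1}}f\Bigl(u,\frac{j-\omega-\xi\cdot u}\eta\Bigr)du .
\]
This measure gives no mass to the paraboloid. Since $(G_i)_{i<m}$ has density $I^{-1}\exp(-\sum_{i\le m}p_iu_i^2/2)$, the number $I^{-1}\int F\,d\kappa$ equals \eqref{theta} at the limiting parameters. By bounded convergence, \eqref{theta} is continuous in $(\xi,\eta,\omega)$, and it is positive. Lemma \ref{riem} completes the proof. \hfill$\Box$

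\medskip
\noindent\textsc{Proof of Theorem \ref{random}.} Put $\beta=\lambda x^{-2/3}=pBx^{p-2/3}$. Let $\cL_x=A_x\ZZ^2$, where
\[
A_x(n)=(U,V)=\Bigl(x^{1/3}\Bigl(\frac{n_1}{z_1}-1\Bigr),\ x^{2/3}\Bigl(\frac{n_1}{z_1}+\frac{n_2}{z_2}-2\Bigr)\Bigr).
\]
Then $\cL_x$ has covolume one, and $\Lambda_\lambda=\operatorname{diag}(\beta^{1/2},\beta)\cL_x$. We first show that $\cL_x\to\cL$ in distribution.

\emph{The linear part.} The linear part of $A_x$ is
\[
\begin{pmatrix}R^{-1}&0\\0&R\end{pmatrix}\begin{pmatrix}1&0\\\alpha&1\end{pmatrix},\qquad R=z_1x^{-1/3},\quad\alpha=z_2/z_1 .
\]
Call the lattice it generates $\mathcal G(R,\alpha)$. We use two classical facts:
\begin{itemize}
\item If $\alpha$ is uniform on a unit interval and $R\to\infty$, the law of $\mathcal G(R,\alpha)$ tends to Haar measure. This is the equidistribution of long closed horocycles (Sarnak (1981)). The law does not depend on the interval, by periodicity.
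\item For almost every $\alpha$, the orbit $s\mapsto\mathcal G(e^s,\alpha)$, $s\ge0$, is equidistributed for Haar measure. This follows from ergodicity of the geodesic flow; see, e.g., Kleinbock et al.\ (2017).
\end{itemize}
In setting (I), both $\alpha$ and $R$ are constant multiples of positive powers of $x$. Cut the range of $\alpha$ into unit intervals, leaving a remainder of probability $o(1)$. On each interval, $R$ and the density of $\alpha$ are constant up to a factor $1+o(1)$. Compactly supported continuous test functions are uniformly continuous, so the first fact shows that the law of $\mathcal G(R,\alpha)$ tends to Haar measure. In setting (II), $\alpha=(L_1/L_2)^{1/p_1}$ and $R=\alpha^{-1/2}x^{1/6}$, so the second fact gives the same conclusion.

\emph{The translation.} The translates of a lattice form a compact torus, so the laws of $\cL_x$ are tight. Let $\Pi$ be a limit point. Fix $h\in\R$ and put $x'=x\exp(hx^{-2/3})$. The laws of $x$ and $x'$ differ by $o(1)$ in total variation. Passing from $x$ to $x'$ multiplies $z_i$ by $1+(hp/p_i+o(1))x^{-2/3}$. Since
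\begin{equation}\label{inv}
n_1/z_1=1+Ux^{-1/3},\qquad n_2/z_2=1-Ux^{-1/3}+Vx^{-2/3},
\end{equation}
the affine maps $A_{x'}A_x^{-1}$ converge to $(U,V)\mapsto(U,V-h)$. So $\Pi$ is invariant under vertical translations, and so are almost all of its conditional measures on the tori. Almost every lattice has no nonzero horizontal dual vector. On its torus, an invariant probability measure has all nontrivial Fourier coefficients equal to zero, and is therefore uniform. Thus $\Pi$ is the law of $\cL$.

\emph{The three limits.} The mean number of points of $\cL$ in a set equals the area of the set. So $\cL$ almost surely misses the parabola $V=U^2$. By the extended continuous mapping theorem, it suffices to prove \eqref{sub}--\eqref{super} along deterministic sequences $x\to\infty$ for which $\cL_x$ converges to an affine lattice $\cL$ missing this parabola.

If $p<2/3$, then $\beta\to0$, and the covering radius of $\Lambda_\lambda$ tends to zero. If $p=2/3$, then $\beta=pB$, and $\kappa_\lambda$ tends to $\beta^{3/2}$ times the counting measure of $\operatorname{diag}(\beta^{1/2},\beta)\cL$. Here $F=\mathbf 1\{v>u^2\}e^{-Q}$ and $I=\sqrt{\pi/\sigma}$, so Lemma \ref{riem} gives \eqref{sub} and \eqref{crit}.

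If $p>2/3$, then $\beta\to\infty$ and $\beta=o(\lambda)$. The minimum $Q_0$ of $Q$ over $\cL^+$ is attained and positive, since the sets $\{V>U^2,\ Q\le K\}$ are bounded. For bounded $(U,V)$, \eqref{inv} and Lemma \ref{tilt}(i) give
\[
S=\beta(V-U^2+o(1)),\qquad w_1(n_1)w_2(n_2)=\exp\bigl(-\beta(\sigma U^2+o(1))\bigr).
\]
So $F_\lambda=e^{-\beta(Q(y)+o(1))}$ at points converging to $y\in\cL^+$, while eventually $F_\lambda=0$ at points converging to $y\in\cL\setminus\cL^+$. By \eqref{dom}, the points with $U^2+|V|>K$ contribute at most $Ce^{-c\beta K/2}$ to $\sum F_\lambda$. Taking $K$ large yields $\sum F_\lambda=e^{-\beta(Q_0+o(1))}$. Now \eqref{super} follows from \eqref{rep}, because $\Delta=\beta^{3/2}$ and $\log M(x)=-Bx^p+O(\log x)$.

Finally, the formula for the mean number of points shows that the limit in \eqref{crit} has mean one. It also shows that $Q_0$ has no atoms, since the level curves of $Q$ have area zero. As a function of the translation, the limit in \eqref{crit} has Fourier coefficients proportional to values of
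\[
\widehat F(\xi,\eta)=\frac1{1+2\pi\ii\eta}\int_\R e^{-2\pi\ii\xi u-(\sigma+2\pi\ii\eta)u^2}\,du\ne0,
\]
so it is not constant. \hfill$\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{geo}.} The first case is Corollary \ref{class}(iii) together with Theorem \ref{main}. Since $M(x+sx/\lambda)/M(x)\to e^{-s}$, the product is then in the Gumbel domain.

In the second case $k_iz_i=\lambda/L$ for all $i$, so $\eta=1/L$. An integer vector $l\notin\ZZ k$ is not proportional to $k$, and so $|l|_\lambda\ge c\sqrt\lambda$. Thus Theorem \ref{one} applies, with $LY=m\lambda+\gamma$, where $\gamma=|G|^2/2$ has the Gamma law with shape $(m-1)/2$. For $a>0$,
\[
\E\bigl[\mathbf 1\{\gamma<a\}e^{\gamma-a}\bigr]=a^{(m-1)/2}e^{-a}/\Gamma(\tfrac{m+1}2),
\]
which gives \eqref{per}. The function $\vartheta$ is positive, continuous and $L$-periodic, and
\[
\frac{\pk{Z>x+sx/\lambda}}{\pk{Z>x}}=e^{-s}\,\frac{\vartheta(m\lambda+s)}{\vartheta(m\lambda)}+o(1).
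\]
Suppose $Z$ were in the Gumbel domain. The choice $s=L$ and monotonicity of the tail show that its auxiliary function is equivalent to $x/\lambda$. The left side then tends to $e^{-s}$ for every $s$, so $\vartheta$ is constant. This makes $Z$ of Weibull-type, contrary to Corollary \ref{class}(iii). \hfill$\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{poi}.} The numbers $h_i=\lambda/z_i$ satisfy
\begin{equation}\label{lamb}
h_i+\log h_i+\log\mu_i=\log\lambda .
\end{equation}
Hence $h_i\sim\log\lambda$ and $h_i-h_j\to\log(\mu_j/\mu_i)$.

Assume first that the means are not all equal. Consider any sequence $\lambda\to\infty$ with vectors $l\ne0$ such that $|l|_\lambda$ is bounded. Changing the sign of $l$ if needed, we have
\begin{equation}\label{li}
l_i=\tau h_i+O(\lambda^{-1/3}),\qquad 0\le\tau=l_mz_m/\lambda\le C .
\end{equation}
Since $l\ne0$, we get $\tau\ge c/\log\lambda$. So the integer $l_i-l_j=\tau(h_i-h_j)+O(\lambda^{-1/3})$ is bounded, and for large $\lambda$ it vanishes exactly when $\mu_i=\mu_j$. It follows that $\tau\asymp1$ and $l_i\asymp\log\lambda$.

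\emph{At least three values.} Let $\mu_1,\mu_2,\mu_3$ be distinct. Along a subsequence, $l_2=l_1+a$ and $l_3=l_1+b$ with fixed integers satisfying $ab(b-a)\ne0$. By \eqref{lamb} and \eqref{li},
\[
l_i/\tau+\log l_i+\log\mu_i=\log(\lambda\tau)+O(\lambda^{-1/3}).
\]
Add these relations for $i=1,2,3$ with weights $a-b$, $b$ and $-a$. All terms containing $\tau$ cancel, leaving
\[
C_0+b\log(1+a/l_1)-a\log(1+b/l_1)=O(\lambda^{-1/3})
\]
for a real constant $C_0$. The left side equals $C_0+ab(b-a)/(2l_1^2)+O(l_1^{-3})$. Since $l_1\asymp\log\lambda$, this is impossible whether or not $C_0=0$. So no such sequence exists, $W(\lambda)\to\infty$, and Theorem \ref{main} applies.

\emph{Exactly two values.} Here $\rho=h_1/(h_1-h_2)\asymp\log\lambda$. The vector $k$ in (i) has $k_m\ge\rho-2$, so $\eta=k_m/h_m\ge c$. For $l$ as above, $l_1-l_2$ is a bounded positive integer, and \eqref{li} gives
\[
\frac{l_1}{l_1-l_2}=\rho+O(\lambda^{-1/3}\log\lambda).
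\]
Distinct fractions with denominators at most $\log\lambda$ differ by at least $(\log\lambda)^{-2}$. Hence eventually $l_1/(l_1-l_2)=b/a$, which means $l\in\ZZ k$. So Theorem \ref{one} gives (i). Moreover, $\rho$ is continuous and tends to infinity. Whenever it is an integer, $k_1z_1=k_2z_2$ and $|k|_\lambda=1/(h_1-h_2)=O(1)$. By Theorem \ref{main}, $\pk{Z>x}\not\sim M(x)$.

\emph{Equal means.} Now $|(1,\dots,1)|_\lambda=1/h_m\to0$, so again $\pk{Z>x}\not\sim M(x)$. Write $z_1=x^{1/m}$ and $\Sigma=\sum_iN_i$, which is Poisson with mean $m\mu$. By the inequality of arithmetic and geometric means, $Z>x$ implies $\Sigma\ge j$. Also $\pk{\Sigma>j}=o(\pk{\Sigma=j})$. Given $\Sigma=j$, the vector $(N_i)$ is multinomial with equal cell probabilities, so Pearson's statistic $P_j=\sum_i(N_i-j/m)^2/(j/m)$ converges in law to $\chi^2_{m-1}$. Expanding each $\log N_i$ about $j/m$ gives
\[
z_1\log(Z/x)=j-mz_1-P_j/2+o_{\mathbb P}(1).
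\]
The $\chi^2_{m-1}$ distribution function is uniformly continuous, and (ii) follows. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Alc\'antara, D., Blanco, M., Criado, F., Santos, F. (2025). On the convex hull of integer points above the hyperbola. arXiv:2501.19193.
\item Anderson, C.W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. \emph{J. Appl. Probab.} 7, 99--113.
\item Arendarczyk, M., D\c{e}bicki, K. (2011). Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} 17, 194--210.
\item Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993). Densities with Gaussian tails. \emph{Proc. London Math. Soc.} 66, 568--588.
\item Balog, A., B\'ar\'any, I. (2026). The integer hull of the set $\{(x,y)\in\R^2:xy\ge N\}$. arXiv:2602.06897.
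\item Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 625--635.
\item Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bose, A., Hazra, R.S., Saha, K. (2012). Product of exponentials and spectral radius of random $k$-circulants. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 424--443.
\item Chvoinikov, D., Prigodin, R., \v{S}iaulys, J. (2026). Asymptotic formulas for products of Poisson random variables. arXiv:2603.08598.
\item D\c{e}bicki, K., Farkas, J., Hashorva, E. (2013). Random scaling of Gumbel risks. arXiv:1312.7132.
\item Elkies, N.D., McMullen, C.T. (2004). Gaps in $\sqrt n$ mod 1 and ergodic theory. \emph{Duke Math. J.} 123, 95--139.
\item Hashorva, E., Weng, Z. (2014). Tail asymptotic of Weibull-type risks. arXiv:1405.2455.
\item Kleinbock, D., Shi, R., Weiss, B. (2017). Pointwise equidistribution with an error rate and with respect to unbounded functions. \emph{Math. Ann.} 367, 857--879.
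\item Sarnak, P. (1981). Asymptotic behavior of periodic orbits of the horocycle flow and Eisenstein series. \emph{Comm. Pure Appl. Math.} 34, 719--739.
\end{list}

\end{document}
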